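# GAP ESTIMATES FOR A GENERAL SYSTEM OF VARIATIONAL INCLUSIONS AND THE BANACH–MAZUR DISTANCE TO HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a smooth and strictly convex Banach space $E$, let the GSVI denote the general system of variational inclusions that couples two inclusions $0\in(A_i+B_i)x$, and call $x^*-y^*$ the gap of a solution $(x^*,y^*)$. We ask whether the gap is bounded by a constant times the distance between the solution sets of the two inclusions, as it is in Hilbert space. For $A_1=A_2=0$, we show that the best constant $\Gamma(E)$ is the supremum of the Lipschitz constants of the metric projections onto lines. The Banach–Mazur distance from $E$ to a Hilbert space is at most $20\,\Gamma(E)$, and the linear order is optimal. If $\dim E\ge3$ and $\Gamma(E)<\infty$, the estimate extends, with a larger constant, to averaged forward steps and to any finite number of solvable inclusions. As a bound on a lower limit, it holds even when the coupled system has no solution. As applications, we find the sharp Hölder estimate that replaces it in $L^p$, $1<p<\infty$, $p\ne2$. We also construct two affine sunny nonexpansive retracts of $\ell_p$, at distance zero, for which the gap of the alternating retractions tends to infinity from every starting point.

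**Keywords.** General system of variational inclusions; Gap vector; Accretive operator; Sunny nonexpansive retraction; Metric projection; Banach–Mazur distance.

## 1. Introduction

Let $C_1,C_2$ be nonempty closed convex subsets of a real Hilbert space. Cheney and Goldstein [9] showed that $x=P_{C_1}y$ and $y=P_{C_2}x$ exactly when the pair $(x,y)\in C_1\times C_2$ realizes $\operatorname{dist}(C_1,C_2)$. Bauschke and Borwein [2] proved that the iteration
$$y_n=P_{C_2}x_n,\qquad x_{n+1}=P_{C_1}y_n\tag{1.1}$$
satisfies $\|x_n-y_n\|\to\operatorname{dist}(C_1,C_2)$, whether or not the distance is attained. Bauschke, Combettes and Reich [3] developed the theory of such cycles for two resolvents. Related work on inconsistent problems, in Hilbert spaces [4, 20] and in geodesic spaces [1], includes estimates of the residual $x_n-x_{n+1}$.

Now let $E$ be a Banach space, let $B_1,B_2$ be $m$-accretive operators, and let $A_1,A_2$ be single-valued. Given $\zeta_1,\zeta_2>0$, the general system of variational inclusions (GSVI) asks for $(x^*,y^*)$ with
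$$\begin{cases}0\in\zeta_1(A_1y^*+B_1x^*)+x^*-y^*,\\ 0\in\zeta_2(A_2x^*+B_2y^*)+y^*-x^*.\end{cases}\tag{1.2}$$
Equivalently [8], $x^*=T_1y^*$ and $y^*=T_2x^*$, where $T_i=J^{B_i}_{\zeta_i}(I-\zeta_iA_i)$.

Recently, Ceng, Naraghirad, Wen and Yao [7] gave a strongly convergent implicit method for (1.2), under additional constraints, in uniformly convex and $q$-uniformly smooth spaces. Their proof shows that the difference of two intermediate iterates tends to the *gap* $x^*-y^*$. It does not estimate this vector.

Suppose that both sets $Z_i=(A_i+B_i)^{-1}0$ are nonempty. If they meet, then in the setting of [7] every solution has gap zero, by the theory of strongly nonexpansive mappings of Bruck and Reich [6]. It is natural to ask whether this is stable.

**Question.** In which spaces is there a constant $K$, independent of the operators, such that
$$\|x^*-y^*\|\le K\operatorname{dist}(Z_1,Z_2)\tag{1.3}$$
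for every solution of (1.2)?

In a Hilbert space with $A_1=A_2=0$, adding two monotonicity inequalities gives (1.3) with $K=1$. We have not found the question treated in any other space.

In this paper, we answer it for smooth and strictly convex spaces. For $A_1=A_2=0$, Theorem 3.3 identifies the best constant $\Gamma(E)$. Theorem 3.5 shows that $\Gamma(E)<\infty$ forces $E$ to be isomorphic to a Hilbert space, with a bound of optimal order. Theorem 3.9 shows that, when $\dim E\ge3$, the same condition controls averaged forward steps, longer cycles and iterations without a cycle. Section 4 describes what happens in $L^p$, $p\neq2$, where (1.3) fails already in dimension three.

## 2. Preliminaries

Throughout, $E$ is a real, smooth and strictly convex Banach space with $\dim E\ge2$ and unit sphere $S$. For $a\ne0$, let $\hat a=a/\|a\|$, and let $j(a)$ be the norm-one functional with $\langle a,j(a)\rangle=\|a\|$. It is the Gâteaux derivative of the norm at $a$. We set $j(0)=0$ and
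$$D(b,a)=\|b\|-\langle b,j(a)\rangle\ge0 .$$
By strict convexity, $D(u',u)>0$ for distinct $u,u'\in S$.

An operator $B$ is *accretive* if $\langle\xi-\xi',j(x-x')\rangle\ge0$ for all $\xi\in Bx$ and $\xi'\in Bx'$. It is *$m$-accretive* if, in addition, $I+\lambda B$ is onto for all $\lambda>0$. Its resolvent is $J^B_\lambda=(I+\lambda B)^{-1}$. A retraction $\Pi$ is *sunny* if $\Pi(\Pi w+t(w-\Pi w))=\Pi w$ for $t\ge0$. If $P$ is a norm-one linear projection and $h\in E$, then $w\mapsto h+P(w-h)$ is a sunny nonexpansive retraction.

Let $d_E$ be the infimum of all $d$ for which some inner product norm satisfies $|\cdot|\le\|\cdot\|\le d|\cdot|$. Let $\delta(E)$ be the largest $\delta\in[0,1]$ such that
$$\langle u-u',j(u)-j(u')\rangle\ge\delta\,\|u-u'\|\,\|j(u)-j(u')\|\qquad\forall u,u'\in S.$$
This is the $\delta$-monotonicity studied by Kovalev [12], imposed here only on the sphere.

**Lemma 2.1.** *Let $a,b\neq0$ and $\mu=\min\{\|a\|,\|b\|\}$. Then*
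$$\|a-b\|\le\big|\|a\|-\|b\|\big|+\mu\|\hat a-\hat b\|,\tag{2.1}$$
$$\langle a-b,j(a)-j(b)\rangle\ge\delta(E)\,\mu\,\|\hat a-\hat b\|\,\|j(a)-j(b)\|.\tag{2.2}$$

*Proof.* The first estimate is the triangle inequality. The left side of (2.2) equals $\|a\|D(\hat a,\hat b)+\|b\|D(\hat b,\hat a)$, which is at least $\mu\langle\hat a-\hat b,j(a)-j(b)\rangle$. □

For $v\neq0$, write the metric projection onto $\mathbf Rv$ as $P_vw=t_v(w)v$. Then $t_v(w+cv)=t_v(w)+c$.

**Lemma 2.2.** *We have $\langle v,j(w-P_vw)\rangle=0$. If $\langle v,j(w)\rangle\le0$, then $t_v(w)\le0$. If $\langle v,j(w)\rangle\ge0$, then $t_v(w)\ge0$.*

*Proof.* The convex function $t\mapsto\|w-tv\|$ has a unique minimizer. The number $-\langle v,j(w-tv)\rangle$ is a subgradient at $t$, and it is the derivative unless $w=tv$. □

**Proposition 2.3** (see [11, 17, 21]).

(i) *Every two-dimensional normed space has a Euclidean norm with $|\cdot|\le\|\cdot\|\le\sqrt2|\cdot|$. Moreover, $d_{\ell_4^n}=n^{1/4}$.*

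(ii) *Suppose that $\dim E\ge3$, and that $\|w\|\le\|w+tv\|$ for all $t$ always implies $\|v\|\le\|v+tw\|$ for all $t$. Then $E$ is a Hilbert space.*

(iii) *If $E$ is $q$-uniformly smooth, then $E^*$ has modulus of convexity of power type $q/(q-1)$. For $1<p<\infty$, the space $L^p$ is $\min\{p,2\}$-uniformly smooth and has modulus of convexity of power type $\max\{p,2\}$.*

**Proposition 2.4** (see [18] and [7, Proposition 2.10]). *Let $E$ be $q$-uniformly smooth with coefficient $\kappa_q$, and let $A$ be $\sigma$-inverse-strongly accretive of order $q$. Then $I-\lambda A$ is nonexpansive for $0\le\lambda\le(\sigma q/\kappa_q)^{1/(q-1)}$.*

## 3. Main Results

We first take $A_1=A_2=0$. Forward steps return in Algorithm 3.6.

**Definition 3.1.** The *gap constant* $\Gamma(E)$ is the infimum of all finite $K$ such that (1.3) holds for $A_1=A_2=0$, all $\zeta_1,\zeta_2>0$, all $m$-accretive $B_1,B_2$ having zeros, and all solutions of (1.2). If there is no such $K$, then $\Gamma(E)=\infty$.

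All our lower bounds come from the following construction.

**Lemma 3.2.** *Let $u,u'\in S$ and $s,t\in\mathbf R$. Suppose that $\langle v,j(u)\rangle=\langle v,j(u')\rangle=0$, and put*
$$h=v-su+tu',\qquad L_1=h+\mathbf Ru,\qquad L_2=\mathbf Ru',$$
$$\Pi_1w=h+\langle w-h,j(u)\rangle u,\qquad\Pi_2w=\langle w,j(u')\rangle u'.$$
*Then $\operatorname{dist}(L_1,L_2)\le\|h\|$, and the following hold.*

(i) *Each $\Pi_i$ is the resolvent of an $m$-accretive operator with zero set $L_i$. The points $x=h+su$ and $y=tu'$ satisfy $x=\Pi_1y$, $y=\Pi_2x$ and $x-y=v$.*

(ii) *The continuous affine operators $B_i=I-\Pi_i$ are $m$-accretive with zero sets $L_i$. For these operators, $A_i=0$ and $\zeta_1=\zeta_2=\zeta$, system (1.2) has a solution with gap $\frac{\zeta}{\zeta+2}v$.*

*Proof.* For (i), take the operator with domain $L_1$ and constant value $\ker j(u)$, and similarly for $L_2$. The identities hold because $\Pi_i(w+cv)=\Pi_iw$ for every $c$.

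For (ii), $I-\Pi_i$ is $m$-accretive because $\Pi_i$ is nonexpansive on $E$. Substitution shows that $\big(x-\frac{v}{\zeta+2},\,y+\frac v{\zeta+2}\big)$ solves (1.2). □

**Theorem 3.3.** *We have*
$$\Gamma(E)=\sup_{v\ne0}\operatorname{Lip}(P_v)\ge1 .$$
*The value of $\Gamma(E)$ is unchanged if we admit only continuous affine operators $B_i:E\to E$, or only operators whose resolvents are sunny nonexpansive retractions onto lines. If $\dim E\geq3$, then $\Gamma(E)=1$ exactly when $E$ is a Hilbert space.*

*Proof.* Let $(x,y)$ solve (1.2) with $v=x-y\ne0$, and let $z_i\in Z_i$. Since $-v\in\zeta_1B_1x$ and $v\in\zeta_2B_2y$, accretivity gives
$$\langle v,j(x-z_1)\rangle\le0\le\langle v,j(y-z_2)\rangle.\tag{3.1}$$
By Lemma 2.2, $t_v(x-z_1)\le0$ and $t_v(x-z_2)=t_v(y-z_2)+1\ge1$. Hence
$$\|v\|\le\|P_v(x-z_2)-P_v(x-z_1)\|\le\operatorname{Lip}(P_v)\|z_1-z_2\| .$$

Conversely, let $P$ be the metric projection onto a one-dimensional subspace, and suppose that $v=Pw'-Pw\ne0$. By Lemma 2.2, we can write $w-Pw=su$ and $w'-Pw'=tu'$ with $u,u'\in S$ and $\langle v,j(u)\rangle=\langle v,j(u')\rangle=0$. If one of these differences vanishes, use the normalization of $w''-Pw''$ for any $w''\notin\mathbf Rv$.

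In Lemma 3.2 we then have $h=w'-w$. So any $K$ that is valid for either restricted class satisfies $\|Pw'-Pw\|\le K\|w'-w\|$. In the affine case, let $\zeta\to\infty$.

Finally, suppose that $\Gamma(E)=1$ and that $\|w\|\le\|w+tv\|$ for all $t$, where $v\neq0$. Then $P_v(v+tw)=v$ and $P_v0=0$, so $\|v\|\le\|v+tw\|$. Proposition 2.3 (ii) applies. In a Hilbert space, each $P_v$ is nonexpansive. □

**Lemma 3.4.** *With the convention $1/0=\infty$,*
$$\Gamma(E)-2\le\frac1{\delta(E)}\le2\Gamma(E)+2 .$$

*Proof.* Write $\delta=\delta(E)$ and $\Gamma=\Gamma(E)$. Suppose that $\delta>0$. In (3.1), put $a=x-z_1$, $b=y-z_2$ and $h=z_1-z_2$, so that $v=a-b+h$. The two inequalities give $\big|\|a\|-\|b\|\big|\le\|h\|$. If $a=0$ or $b=0$, then $\|v\|\le2\|h\|$.

Otherwise, subtracting them gives
$$\langle a-b,j(a)-j(b)\rangle\le\|h\|\,\|j(a)-j(b)\|.$$
By (2.2), $\mu\|\hat a-\hat b\|\le\|h\|/\delta$. This also holds if $j(a)=j(b)$, since then $\hat a=\hat b$. Now (2.1) yields $\|v\|\le(2+1/\delta)\|h\|$.

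Next suppose that $\Gamma<\infty$. Take distinct $u,u'\in S$, and put
$$f=j(u),\qquad g=j(u'),\qquad\alpha=D(u',u),\qquad\beta=D(u,u').$$
We must prove that $\|u-u'\|\,\|f-g\|\le(2\Gamma+2)(\alpha+\beta)$. This is clear if $\alpha+\beta\ge1$, so assume $\alpha+\beta<1$.

Let $w\in S$. Since $(1-\alpha)(1-\beta)\ne1$, there are $s,t$ such that $f$ and $g$ both vanish at $v=su-tu'-w$. Lemma 3.2 gives $\|su-tu'\|\le\Gamma+1$. We claim that
$$\max\{|s|,|t|\}\,\|u-u'\|\le2\|su-tu'\|.$$
If $st\ge0$, this follows from $|s-t|\le\|su-tu'\|$ and the triangle inequality. If $st<0$, testing with $f$ and $g$ gives $\max\{|s|,|t|\}\le\|su-tu'\|$, which suffices. Therefore
$$\langle w,f-g\rangle=s\beta+t\alpha\le\frac{2(\Gamma+1)(\alpha+\beta)}{\|u-u'\|}.$$
Taking the supremum over $w$ finishes the proof. □

In particular, $\Gamma(E)<\infty$ whenever the normalized duality mapping is Lipschitz and strongly monotone.

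**Theorem 3.5.** *We have $d_E\le20\,\Gamma(E)$. In particular, (1.3) can hold for all $m$-accretive $B_1,B_2$ only if $E$ is isomorphic to a Hilbert space. The linear order is optimal: there are smooth and strictly convex spaces $E_n$ with $d_{E_n}\to\infty$ and $\Gamma(E_n)\le8\,d_{E_n}$.*

*Proof.* Assume that $\Gamma(E)<\infty$, so that $\delta=\delta(E)>0$. Fix $u\in S$, a nonzero finite-dimensional subspace $Y$ of $\ker j(u)$, and $\delta'\in(0,\delta)$.

**Step 1.** The function $\varphi(w)=\|u+w\|$ is strictly convex and $C^1$ on $Y$. Its gradient is $\nabla\varphi(w)=j(u+w)|_Y$, which vanishes at $0$. Thus $\varphi$ is $(1-\delta'/\delta)$-Lipschitz on some ball about $0$. For $w,w'$ in this ball, Lemma 2.1 gives
$$\langle w-w',\nabla\varphi(w)-\nabla\varphi(w')\rangle\ge\delta'\|w-w'\|\,\|\nabla\varphi(w)-\nabla\varphi(w')\|_{Y^*}.$$

Convolve $\varphi$ with a smooth probability density of small support. By the triangle inequality, the resulting function satisfies the same estimate on a smaller ball. It is strictly convex, so its Hessian $Q$ is nonzero at some interior point of that ball. Differentiating at this point, we obtain
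$$Q(h,h)\,\|k\|\ge\delta'\|h\|\,Q(h,k)\qquad\forall h,k\in Y.\tag{3.2}$$

**Step 2.** The positive semidefinite form $Q$ is definite. Otherwise, choose $h_1\ne0$ with $Q(h_1,\cdot)=0$ and $k$ with $Q(k,k)>0$. Applying (3.2) to $h=h_1+tk$ gives $t\|k\|\ge\delta'\|h_1+tk\|$, which fails for small $t>0$.

Put $|h|=Q(h,h)^{1/2}$. Let $N$ be the maximum of $\|h\|$ subject to $|h|=1$, attained at $h_0$. The function $N|\cdot|-\|\cdot\|$ has a minimum at $h_0$, so $j(h_0)|_Y=NQ(h_0,\cdot)$. Hence $\|h\|\ge NQ(h_0,h)$ for all $h\in Y$.

Let $|k|=1$, with the sign chosen so that $c=Q(h_0,k)\ge0$. For $h=h_0+k$, (3.2) gives
$$2(1+c)\|k\|\ge\delta'N(1+c)^2 .$$
Thus $\delta'N/2\le\|k\|\le N$. After rescaling, $Y$ has a Euclidean norm with $|\cdot|\le\|\cdot\|\le(2/\delta')|\cdot|$.

**Step 3.** Take the pointwise limit of these norms along an ultrafilter as $Y$ increases and $\delta'\uparrow\delta$. The parallelogram law is preserved. So $\ker j(u)$ has an inner product norm with $|\cdot|\le\|\cdot\|\le(2/\delta)|\cdot|$.

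For $x=tu+w$ with $w\in\ker j(u)$, put $|x|^2=t^2+|w|^2$. Since $|t|\le\|x\|$ and $\|w\|\le2\|x\|$,
$$\frac{|x|}{\sqrt5}\le\|x\|\le\frac{\sqrt5}{\delta}|x| .$$
By Lemma 3.4, $d_E\le5/\delta\le10(\Gamma(E)+1)\le20\,\Gamma(E)$.

**Step 4.** For $n\geq2$, let $E_n$ be $\mathbf R^n$ with $\|x\|^2=\|x\|_4^2+n^{-1/2}\|x\|_2^2$. Then $\|x\|_4\le\|x\|\le\sqrt2\|x\|_4$, so $d_{E_n}\ge n^{1/4}/\sqrt2$.

Away from $0$, the Hessian of $\frac12\|\cdot\|_4^2$ lies between $0$ and $3\|h\|_4^2$ by Hölder's inequality. Hence the Hessian of $\frac12\|\cdot\|^2$ lies between $\frac12n^{-1/2}\|h\|^2$ and $3\|h\|^2$. Given unit vectors $u,u'$, let $Q$ be its average over the segment joining them, and put $h=u-u'$. Then $j(u)-j(u')=Q(h,\cdot)$, and the Cauchy–Schwarz inequality gives
$$\|h\|\,\|j(u)-j(u')\|\le\sqrt2\,n^{1/4}\cdot\sqrt3\;Q(h,h).$$
By Lemma 3.4, $\Gamma(E_n)\le2+\sqrt6\,n^{1/4}\le5n^{1/4}\le8\,d_{E_n}$. This completes the proof. □

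We now admit forward steps and $m\ge2$ inclusions. Let $C\subset E$ be nonempty, closed and convex. For $i=1,\dots,m$, let $B_i$ be $m$-accretive with domain in $C$, let $A_i:C\to E$, and let $\zeta_i>0$. For a fixed $\theta\in(0,1)$, we assume:

**(H)** each $I-\theta^{-1}\zeta_iA_i$ is nonexpansive, and each $Z_i=(A_i+B_i)^{-1}0$ is nonempty.

By Proposition 2.4, the step size condition (C3) of [7] implies the first part of (H) for some $\theta<1$.

**Algorithm 3.6.** *Cyclic forward–backward iteration.*

**Initial Step:** Choose $x_0\in C$.

**Iteration Steps:** Put $x_{n,0}=x_n$ and compute
$$x_{n,i}=J^{B_i}_{\zeta_i}(x_{n,i-1}-\zeta_iA_ix_{n,i-1}),\qquad i=1,\dots,m.$$
Set $x_{n+1}=x_{n,m}$ and $\Delta_n=\max_i\|x_{n,i}-x_{n,i-1}\|$.

If $m=2$ and $x_0=y^*$ for a solution of (1.2), then $\Delta_n=\|x^*-y^*\|$ for all $n$.

**Lemma 3.7.** *Assume (H). Let $z\in Z_i$, $x'\in C$ and $x=J^{B_i}_{\zeta_i}(x'-\zeta_iA_ix')$. Then $a=x-z$ and $b=x'-z$ satisfy*
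$$\|b\|-\|a\|\ge(1-\theta)D(b,a).$$

*Proof.* Put $w=\zeta_i(A_ix'-A_iz)$. Accretivity gives $\langle b-w-a,j(a)\rangle\ge0$, and (H) gives $\|b-w/\theta\|\le\|b\|$. Since $b-w=(1-\theta)b+\theta(b-w/\theta)$,
$$\|a\|\le\langle b-w,j(a)\rangle\le(1-\theta)\langle b,j(a)\rangle+\theta\|b\|.\qquad\square$$

The next lemma says that the convexity of the sphere in one direction controls the oscillation of $j$ in all directions. It adapts to the sphere Kovalev's theorem [12] that nonconstant $\delta$-monotone mappings on a Hilbert space of dimension at least two are quasisymmetric.

**Lemma 3.8.** *Let $\dim E\ge3$, $\Gamma(E)<\infty$ and $\lambda\ge1$. There is $M(\lambda)\ge4$, depending only on $\lambda$ and $\Gamma(E)$, such that*
$$\|u'-u\|\,\|j(u'')-j(u)\|\le M(\lambda)\,D(u',u)$$
*whenever $u,u',u''\in S$ and $\|u''-u\|\le\lambda\|u'-u\|$.*

*Proof.* Put $f=j(u)$, $Y=\ker f$ and $F(w)=j(u+w)-f$ for $w\in Y$. Let $w,w'\in Y$ have norm at most $9$. Then $a=u+w$ and $b=u+w'$ have norms in $[1,10]$, and
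$$\big|\|a\|-\|b\|\big|=\|a\|\|b\|\,|\langle\hat a-\hat b,f\rangle| .$$
So (2.1) gives $\|a-b\|\le110\|\hat a-\hat b\|$. With $\varepsilon=1/(220(\Gamma(E)+1))$, Lemma 3.4 and (2.2) yield
$$\langle w-w',F(w)-F(w')\rangle\ge\varepsilon\|w-w'\|\,\|F(w)-F(w')\|.\tag{3.3}$$
All arguments of $F$ below have norm at most $9$.

**Step 1.** We show that, for $c,k,e\in Y$ with $k\ne0$ and $\|e\|\le\varepsilon\|k\|/2$,
$$\|F(c+e)\|\le\frac5\varepsilon\max_\pm\|F(c\pm k)\|.\tag{3.4}$$
Call the maximum $\mu$, and assume that $\Phi=\|F(c+e)\|>\mu$. Add (3.3) for the pairs $(c+e,c+k)$ and $(c+e,c-k)$. Since $\|e-k\|+\|e+k\|\ge2\|k\|$, we get
$$2\varepsilon\|k\|(\Phi-\mu)\le2\|e\|\Phi+2\mu(\|e\|+\|k\|)\le\varepsilon\|k\|\Phi+3\mu\|k\| .$$
This proves (3.4).

**Step 2.** Let $w_1,y\in Y$ satisfy $0<\|w_1\|\le2$ and $\|y\|\le\min\{4,32\lambda\|w_1\|\}$. We show that
$$\|F(y)\|\le M_1\|F(w_1)\|,\tag{3.5}$$
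where $M_1$ depends only on $\varepsilon$ and $\lambda$.

Put $c=w_1/2$. Since $\dim Y\ge2$, there is a two-dimensional subspace $W\subset Y$ containing $y-c$. Give it the Euclidean norm of Proposition 2.3 (i), and set
$$N(\rho)=\sup\{\|F(c+e)\|:e\in W,\ |e|\le\rho\},\qquad0<\rho\le5.$$
Let $\gamma=\varepsilon/6$. As $F(0)=0$, (3.4) with $k=c$ gives $N(\gamma\|w_1\|)\le(5/\varepsilon)\|F(w_1)\|$.

Now let $\rho\le t\le\min\{5,(1+\gamma^2)\rho\}$, and let $e_1,e_2$ be any orthonormal basis of $W$. Put
$$c'=c+\rho\sqrt{1-\gamma^2}\,e_1,\qquad k=\gamma\rho e_2,\qquad e=c+te_1-c'.$$
Then $|c'\pm k-c|=\rho$ and $|e|\le2\gamma|k|$, so $\|e\|\le\varepsilon\|k\|/2$. By (3.4), $\|F(c+te_1)\|\le(5/\varepsilon)N(\rho)$.

Thus enlarging the radius by a factor of at most $1+\gamma^2$ multiplies $N$ by at most $5/\varepsilon$. Since $|y-c|\le\min\{5,(32\lambda+1)\|w_1\|\}$, the number of enlargements needed to reach $y$ is bounded in terms of $\varepsilon$ and $\lambda$. This proves (3.5).

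**Step 3.** Put $s=\|u'-u\|$ and $\alpha=D(u',u)$. If $\alpha\ge s/2$, the assertion holds with constant $4$. Otherwise,
$$w_1=\tfrac12(u'-u+\alpha u)\in Y,\qquad s/4\le\|w_1\|\le3/2 .$$
We have $\|u+2w_1\|\le1+\alpha$ and $\|u+w_1\|\ge1$. So convexity gives $\langle w_1,F(w_1)\rangle\le\alpha$. By (3.3),
$$s\|F(w_1)\|\le4\alpha/\varepsilon.\tag{3.6}$$

If $\|u''-u\|\le1/2$, put $y=u''/\langle u'',f\rangle-u\in Y$. Then $\|y\|\le4\|u''-u\|\le\min\{2,16\lambda\|w_1\|\}$ and $F(y)=j(u'')-f$.

If $\|u''-u\|>1/2$, then $32\lambda\|w_1\|\ge4$, and we take any $y\in Y$ with $\|y\|=4$. In this case $\langle y,F(y)\rangle\ge\|u+y\|-1\ge2$, so $\|j(u'')-f\|\le2\le4\|F(y)\|$.

In both cases, (3.5) and (3.6) give $s\|j(u'')-f\|\le16M_1\alpha/\varepsilon$. □

**Theorem 3.9.** *Let $\dim E\ge3$, $\Gamma(E)<\infty$ and $m\ge2$. There is $K_0$, depending only on $\Gamma(E)$ and $m$, with the following property. Under (H), every sequence generated by Algorithm 3.6 satisfies*
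$$\liminf_{n\to\infty}\Delta_n\le\frac{K_0}{1-\theta}\max_{1\le i\le m}\|z_i-z_{i+1}\|$$
*for all $z_i\in Z_i$, where $z_{m+1}=z_1$.*

*Proof.* Let $r$ be the maximum on the right. Put $M=M(4m)$, $K_0=4mM$ and $K=K_0/(1-\theta)$. Suppose, for a contradiction, that there is $\eta>0$ with $\Delta_n\ge Kr+\eta$ for all large $n$. Fix such an $n$ and write $\Delta=\Delta_n$. Note that $mr\le\Delta/4$.

Set
$$a_i=x_{n,i}-z_i,\qquad b_i=x_{n,i-1}-z_i,\qquad\omega_i=\|b_i\|-\|a_i\|,$$
and $b_{m+1}=x_{n+1}-z_1$. Lemma 3.7 gives $\omega_i\ge(1-\theta)D(b_i,a_i)\ge0$. Choose $k$ with $\|b_k-a_k\|=\Delta$. Then
$$\|x_{n+1}-z_1\|-\|x_n-z_1\|\le\sum_{i=1}^m\big(\|b_{i+1}\|-\|a_i\|\big)-\omega_k,\tag{3.7}$$
and $b_{i+1}-a_i=z_i-z_{i+1}$.

**Case 1.** Suppose that $\omega_k\ge\Delta/2$. Then the right side of (3.7) is at most $mr-\Delta/2\le-\eta/4$.

**Case 2.** Suppose that $\omega_k<\Delta/2$. Then $a_k\ne0$. Put $R=\|b_k\|$, $u=\hat a_k$, $u'=\hat b_k$ and $s=\|u'-u\|$. Since $Ru=a_k+\omega_ku$, we have $Rs\ge\Delta/2$. Moreover, for $1\le i\le m$,
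$$\|b_{i+1}-Ru\|\le(m-1)\Delta+mr+\Delta/2\le m\Delta .$$

If $b_{i+1}\ne0$, it follows that $\|\hat b_{i+1}-u\|\le2m\Delta/R\le4ms$, and we put $g_i=j(b_{i+1})$. If $b_{i+1}=0$, we put $g_i=j(u)$. In either case, $g_i$ is a subgradient of the norm at $b_{i+1}$. By Lemma 3.8,
$$\|g_i-j(u)\|\le\frac{M\,D(u',u)}s\le\frac{2M}{\Delta}D(b_k,a_k).$$
Because $\sum_i(z_i-z_{i+1})=0$, the sum in (3.7) is at most
$$\sum_{i=1}^m\langle z_i-z_{i+1},g_i-j(u)\rangle\le\frac{2Mmr}{\Delta}D(b_k,a_k)\le\frac{1-\theta}2D(b_k,a_k).$$
So the right side of (3.7) is at most $-\frac{1-\theta}{2}D(b_k,a_k)$.

The two cases show that $\|x_n-z_1\|$ is eventually nonincreasing. Since $R\le\|x_n-z_1\|+mr$, the numbers $R$ in Case 2 are bounded by some $R_0\ge\eta$. Hence $s\ge\eta/(2R_0)$. Lemma 3.8, with $u''=-u$ and $\lambda=4R_0/\eta$, gives
$$D(b_k,a_k)=R\,D(u',u)\ge\frac{2Rs}{M(\lambda)}\ge\frac{\eta}{M(\lambda)} .$$
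Thus $\|x_n-z_1\|$ decreases by a fixed positive amount for every large $n$, which is impossible. This completes the proof. □

**Corollary 3.10.** *Let $\dim E\ge3$ and $\theta\in(0,1)$. The following are equivalent.*

(a) *There is $K$ such that (1.3) holds for all solutions of all systems (1.2) satisfying (H).*

(b) *There is $K$ such that $\liminf_n\Delta_n\le K\operatorname{dist}(Z_1,Z_2)$ for every run of Algorithm 3.6 with $m=2$ and data satisfying (H).*

(c) *The metric projections onto lines are uniformly Lipschitz.*

(d) *$\delta(E)>0$.*

*These conditions imply that $E$ is isomorphic to a Hilbert space.*

*Proof.* Theorem 3.3 and Lemma 3.4 give (a)⇒(c)⇔(d). Theorem 3.9 gives (c)⇒(b), and (b)⇒(a) follows by starting at $y^*$. The last assertion is Theorem 3.5. □

*Remark 3.11.* We compare these results with earlier work.

(i) The operators in Lemma 3.2 (ii), with $C=E$ and $A_i=0$, satisfy the hypotheses that [7] places on the GSVI. So the restriction to spaces isomorphic to a Hilbert space persists within that framework.

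(ii) The Hilbert space results [2, 3, 9] identify the gap more precisely. Corollary 3.10 determines the smooth and strictly convex spaces of dimension at least three in which the resulting upper bound survives up to a constant.

(iii) Kwapień's theorem [14] shows that a space that is both 2-uniformly smooth and 2-uniformly convex is isomorphic to a Hilbert space. Theorem 3.5 reaches this conclusion from $\delta(E)>0$, with no assumption of power type. The use of convolution to smooth $\delta$-monotone mappings is borrowed from [12, 13].

(iv) We do not claim that the constants $20$ and $K_0$ are optimal. Theorem 3.9 bounds only a lower limit, and it does not cover $\dim E=2$.

## 4. Some Applications

**4.1. Application to Lebesgue spaces.** When (1.3) fails, a Hölder estimate may remain. The exponent below is the one in Björnestål's modulus of continuity for metric projections [5].

**Theorem 4.1.** *Let $E$ be $q$-uniformly smooth, with modulus of convexity of power type $\nu$. Assume (H) with $m=2$, let $(x^*,y^*)$ solve (1.2), and let $z_i\in Z_i$. Put $r=\|z_1-z_2\|$ and $R=\|x^*-z_1\|$. Then*
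$$\|x^*-y^*\|\le2r+c\,r^{q/\nu}R^{1-q/\nu},$$
*where $c$ depends only on $E$ and $\theta$.*

*For $L^p$ with $1<p<\infty$ and $p\neq2$, the exponent is $\min\{p/2,2/p\}$. If the dimension is at least three, it cannot be increased, and $\Gamma(L^p)=\infty$.*

*Proof.* Put $a=x^*-z_1$, $b=y^*-z_1$, $h=z_1-z_2$ and $\omega=\|b\|-\|a\|$. Lemma 3.7, applied to both steps, gives $\omega\ge(1-\theta)D(b,a)$ and $\|b+h\|\le\|a+h\|$. Hence
$$\omega\le\big(\|a+h\|-\|a\|\big)-\big(\|b+h\|-\|b\|\big)\le2r .$$
This settles the case $R=0$.

For $R>0$, put $\alpha=D(\hat b,\hat a)$ and $\tau=r/R$. Uniform smoothness bounds the first bracket by $\langle h,j(a)\rangle+c_1R\tau^q$. The second bracket is at least $\langle h,j(b)\rangle$. Therefore
$$(1-\theta)\alpha\le\tau\|j(a)-j(b)\|+c_1\tau^q .$$
Both $\|\hat a+\hat b\|$ and $\|j(a)+j(b)\|$ are at least $2-\alpha$. By the convexity of $E$ and $E^*$ (Proposition 2.3 (iii)),
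$$\|\hat a-\hat b\|\le c_2\alpha^{1/\nu},\qquad\|j(a)-j(b)\|\le c_2\alpha^{(q-1)/q}.$$
Young's inequality now gives $\alpha\le c_3\tau^q$, and (2.1) yields the estimate.

For sharpness, work in an isometric copy of $\ell_p^3$. Given $\xi\in(0,1)$, define $\beta>0$ by
$$\beta^p=\xi\big[(1+\xi)^{p-1}-(1-\xi)^{p-1}\big].$$
Then $\beta^p\sim2(p-1)\xi^2$ as $\xi\to0$. Put
$$a=(1,1,0),\qquad b=(1+\xi,1-\xi,-\beta),\qquad v=\pm(\xi,-\xi,\beta).\tag{4.1}$$
We have $\langle v,j(a)\rangle=\langle v,j(b)\rangle=0$. So Lemma 3.2 produces a solution with gap $v$, $z_1=h=v-a+b$, $z_2=0$ and $R=2^{1/p}$.

If $p>2$, take the plus sign. Then $h=(2\xi,-2\xi,0)$, and $\|v\|\ge\beta\ge c_4\|h\|^{2/p}$ for small $\xi$.

If $p<2$, take the minus sign. Then $h=(0,0,-2\beta)$, and $\|v\|\ge\xi\ge c_4\|h\|^{p/2}$ for small $\xi$.

In both cases, $\|h\|\to0$ and $\|v\|/\|h\|\to\infty$. □

The example $\ell_p^3$ also shows that isomorphism with a Hilbert space is not sufficient for (1.3).

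**4.2. Application to the convex feasibility problem.** In a Hilbert space, iteration (1.1) has $x_n-y_n\to0$ whenever $\operatorname{dist}(C_1,C_2)=0$. For sunny nonexpansive retractions, the opposite extreme can occur with a single pair of sets.

**Theorem 4.2.** *Let $1<p<\infty$ and $p\ne2$. There are closed affine subspaces $C_1,C_2\subset\ell_p$ with $\operatorname{dist}(C_1,C_2)=0$, and affine sunny nonexpansive retractions $\Pi_i$ onto $C_i$, such that*
$$y_n=\Pi_2x_n,\qquad x_{n+1}=\Pi_1y_n$$
*implies $\|x_n-y_n\|\to\infty$ for every $x_0\in\ell_p$.*

*Proof.* Write $\ell_p$ as the $\ell_p$-sum of blocks $\ell_p^4$. In the first three coordinates of block $k$, choose vectors $a_k,b_k,v_k$ as in (4.1), with $h_k=v_k-a_k+b_k$. By choosing $\xi$ small and rescaling, we arrange that $\|h_k\|\le2^{-k}$ and $\|v_k\|\ge k+2$. For $\varepsilon\ge0$, put
$$U_k(\varepsilon)=\operatorname{span}\{a_k,\,e_4+\varepsilon e_3\},\qquad V_k=\operatorname{span}\{b_k,\,e_4\}.$$
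Each of these planes is spanned by two disjointly supported vectors $c,c'$. It is therefore the range of the norm-one projection
$$w\mapsto\langle w,j(c)\rangle\hat c+\langle w,j(c')\rangle\hat c'.$$
For $U_k(\varepsilon)$, this projection depends continuously on $\varepsilon$. Consider the alternating retractions onto $h_k+U_k(\varepsilon)$ and $V_k$.

When $\varepsilon=0$, the fourth coordinate does not move. On the other three coordinates, we obtain the retractions of Lemma 3.2. Their composition acts on the first line with slope $\langle\hat a_k,j(b_k)\rangle\langle\hat b_k,j(a_k)\rangle\in(-1,1)$. So the gap converges to $v_k$, uniformly for starting points in the unit ball.

Choose $N_1<N_2<\cdots$ so that, for these starting points, the gap in block $k$ has norm at least $k+1$ when $n\ge N_k$. By continuity, choose $\varepsilon_k>0$ so that with $\varepsilon=\varepsilon_k$ it has norm at least $k$ for $N_k\le n\le N_{k+1}$.

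Let $U$ and $V$ be the $\ell_p$-sums of the spaces $U_k(\varepsilon_k)$ and $V_k$. Put $C_1=(h_k)_k+U$ and $C_2=V$, with the blockwise retractions. Since $\varepsilon_k>0$, the sum $U_k(\varepsilon_k)+V_k$ is the whole block. Thus $U+V$ is dense, and $\operatorname{dist}(C_1,C_2)=0$.

For any $x_0$, its $k$-th block lies in the unit ball for all large $k$. For those $k$, we have $\|x_n-y_n\|\ge k$ whenever $N_k\le n\le N_{k+1}$. □

**4.3. Application to best approximation.** Nonexpansive metric projections were studied by Phelps [19], and Lipschitz ones by Holmes and Kripke [10], who also treated the loss of uniform Lipschitz bounds in $L^p$ spaces.

A uniform Lipschitz bound on lines passes to finite-dimensional subspaces, by restricting to the line through the two projected points. That such a bound implies $d_E<\infty$ can therefore also be deduced from Lindenstrauss's linearization of Lipschitz retractions [15] and the complemented subspace theorem [16]. The estimates we know along that route are not linear in the Lipschitz constant. Theorems 3.3 and 3.5 give the optimal order.

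**Theorem 4.3.** *Let $E$ be smooth and strictly convex. If the metric projection onto every one-dimensional subspace is $K$-Lipschitz, then $d_E\le20K$. No bound of order $o(K)$ holds as $K\to\infty$.*

## References

[1] D. Ariza-Ruiz, G. López-Acedo, and A. Nicolae. The asymptotic behavior of the composition of firmly nonexpansive mappings. *Journal of Optimization Theory and Applications*, 167:409-429, 2015.

[2] H. H. Bauschke and J. M. Borwein. Dykstra's alternating projection algorithm for two sets. *Journal of Approximation Theory*, 79:418-443, 1994.

[3] H. H. Bauschke, P. L. Combettes, and S. Reich. The asymptotic behavior of the composition of two resolvents. *Nonlinear Analysis*, 60:283-301, 2005.

[4] H. H. Bauschke and W. M. Moursi. On the minimal displacement vector of compositions and convex combinations of nonexpansive mappings. *Foundations of Computational Mathematics*, 20:1653-1666, 2020.

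[5] B. O. Björnestål. Local Lipschitz continuity of the metric projection operator. *Banach Center Publications*, 4:43-53, 1979.

[6] R. E. Bruck and S. Reich. Nonexpansive projections and resolvents of accretive operators in Banach spaces. *Houston Journal of Mathematics*, 3:459-470, 1977.

[7] L.-C. Ceng, E. Naraghirad, C.-F. Wen, and J.-C. Yao. Parallel composite-type extragradient implicit method for a system of variational inclusions with the common fixed-point constraint of pseudocontractive mappings. *Fixed Point Methods and Optimization*, 1:125-144, 2024.

[8] L. C. Ceng, M. Postolache, and Y. Yao. Iterative algorithms for a system of variational inclusions in Banach spaces. *Symmetry*, 11:811, 2019.

[9] W. Cheney and A. A. Goldstein. Proximity maps for convex sets. *Proceedings of the American Mathematical Society*, 10:448-450, 1959.

[10] R. Holmes and B. Kripke. Smoothness of approximation. *Michigan Mathematical Journal*, 15:225-248, 1968.

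[11] R. C. James. Inner products in normed linear spaces. *Bulletin of the American Mathematical Society*, 53:559-564, 1947.

[12] L. V. Kovalev. Quasiconformal geometry of monotone mappings. *Journal of the London Mathematical Society*, 75:391-408, 2007.

[13] L. V. Kovalev and J. Onninen. An $n$-dimensional version of the Beurling–Ahlfors extension. *Annales Academiæ Scientiarum Fennicæ Mathematica*, 36:321-329, 2011.

[14] S. Kwapień. Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients. *Studia Mathematica*, 44:583-595, 1972.

[15] J. Lindenstrauss. On nonlinear projections in Banach spaces. *Michigan Mathematical Journal*, 11:263-287, 1964.

[16] J. Lindenstrauss and L. Tzafriri. On the complemented subspaces problem. *Israel Journal of Mathematics*, 9:263-269, 1971.

[17] J. Lindenstrauss and L. Tzafriri. *Classical Banach Spaces II*. Springer, 1979.

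[18] G. López, V. Martín-Márquez, F. Wang, and H. K. Xu. Forward-backward splitting methods for accretive operators in Banach spaces. *Abstract and Applied Analysis*, 2012:109236, 2012.

[19] R. R. Phelps. Convex sets and nearest points. *Proceedings of the American Mathematical Society*, 8:790-797, 1957.

[20] A. Sipoş. Quantitative inconsistent feasibility for averaged mappings. arXiv:2001.01513, 2020.

[21] N. Tomczak-Jaegermann. *Banach–Mazur Distances and Finite-Dimensional Operator Ideals*. Longman, 1989.
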